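# Small winning strategies are hard to approximate: a proof without PCPs

Claude

*Autonomous unpublished manuscript*

Winning strategies serve as certificates in verification and synthesis, where small ones are preferred. Ehlers showed that the size of a smallest arena-based winning strategy in a safety or Muller game is NP-hard to approximate within any constant factor. His proof relies on the inapproximability of hypergraph vertex cover, and thereby on the PCP theorem, parallel repetition and the long code. We prove the same theorem by a short deterministic reduction from 3-SAT that uses no earlier inapproximability result. The gap comes from the fact that two distinct univariate polynomials of degree less than $m$ agree in fewer than $m$ points.

## 1 Introduction

When a reactive system is synthesised by solving a game, the winning strategy becomes the implementation. Its size therefore matters. For an *arena-based* strategy, which may consult the current position, the size is the number of positions at which it has to prescribe a move, or the number of such pairs of a memory state and a position if it uses memory.

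Safety games can be solved in polynomial time, but minimising a winning strategy is NP-hard [6]. The main hardness theorem of Ehlers [8, Theorem 11] states that even approximating the minimum within an arbitrary constant factor is NP-hard, for safety games as well as for Muller games.

The reduction in [8] is short because its input already has a gap. It starts from the theorem of Dinur, Guruswami, Khot and Regev [7] that, for $k\ge3$, vertex cover in $k$-uniform hypergraphs is NP-hard to approximate within $k-1-\epsilon$. Nearly all of the difficulty lies in that theorem, whose proof combines the PCP theorem, parallel repetition, a multilayered verifier and an analysis of the biased long code.

### 1.1 Scope of this paper

We show that a game can create the gap by itself. Player 1 picks a clause of a formula, and player 0 answers with one of its literals. If the formula is unsatisfiable, then player 0 must, in different plays, claim both truth values for some variable. A few further rounds spread this single inconsistency over most of the arena and raise the number of reachable final positions by a factor of at least $3/2$. Playing the game several times in a row turns $3/2$ into any constant.

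Apart from the NP-hardness of 3-SAT, the proof needs only univariate interpolation, the bound on the number of roots of a polynomial, and a prime between $N$ and $2N$. The theorem is that of [8]; our contribution is the proof.

Section 2 fixes the terminology, Section 3 states the theorem, and Section 4 contains the whole proof.

### 1.2 Related work

Chatterjee, de Alfaro and Majumdar [6] derived the hardness of exact minimisation from vertex cover. The problem is closely related to finding a satisfying assignment of minimum weight for a monotone circuit, which Alekhnovich, Buss, Moran and Pitassi [1] proved hard to approximate using PCP-based results. Our Lemma 5 is the self-improvement technique known from that setting. Combined with the APX-hardness of ordinary vertex cover, it would already remove parallel repetition and the long code from the proof in [8]. That route still needs the PCP theorem, whose recent simplified proof by Amireddy et al. [2] takes about forty pages.

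We know of no earlier PCP-free proof of the theorem, but gaps have been created without PCPs for neighbouring problems. Umans [12] treats circuits that compute a monotone function but may contain negations. Marx [10] treats monotone circuits in the parameterised setting, by a reduction whose size is exponential in the weight of the solution. Barto and Kozik [4] obtain a gap for the largest number of values given to a variable of a constraint system, whereas strategy size is a total count. Bhattiprolu, Guruswami and Ren [5] give PCP-free proofs for the nearest codeword and minimum distance problems. We share with them the plan of obtaining a constant gap from a code and amplifying it by a product.

Our algebraic tools are classical. The rounds in Lemma 4 are modelled on the sum-check protocol of Lund, Fortnow, Karloff and Nisan [9], applied to a low-degree extension as in Babai, Fortnow, Levin and Szegedy [3]. The counting argument is the usual one for the distance of a product code; see Meir [11] for the connection between such codes and sum-check. Making the final positions expensive, as we do in the last step, is an idea from [8]. What we add is the observation that, when reachable positions are counted, these rounds alone produce a gap. No low-degree test and no arithmetisation of the formula is needed.

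## 2 Preliminaries

We use the model of [8], restricted to the two winning conditions in the theorem.

### 2.1 Games

An arena $(V_0,V_1,A_0,A_1,E_0,E_1,v_0)$ has finite sets $V_i$ of positions and $A_i$ of actions for the players $i\in\{0,1\}$, partial move functions $E_i:V_i\times A_i\rightharpoonup V_{1-i}$, and an initial position $v_0\in V_0$. The players move alternately, and a player who fails to make a defined move loses.

In a *safety game*, player 0 wins all infinite plays. In a *Muller game*, a family $\mathcal F\subseteq 2^{V_0}$ is listed explicitly, and player 0 wins an infinite play if the set of her positions visited infinitely often belongs to $\mathcal F$.

### 2.2 Strategy types

All strategies are for player 0. A *positional* strategy is a partial function $V_0\rightharpoonup A_0$. A *finite-memory* strategy has a finite set $M$ of memory states, which it updates along the play, and selects actions by a partial function $M\times V_0\rightharpoonup A_0$. Both kinds are called *arena-based*, and their *size* is the cardinality of the domain of this function. A strategy is *winning* if player 0 wins every play that follows it. We write $\mathrm{opt}(\mathcal G)$ for the least size of a winning arena-based strategy in $\mathcal G$.

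### 2.3 Approximation quality

An algorithm *approximates* $\mathrm{opt}$ *within* $b\ge1$ if, given a game $\mathcal G$ and a bound $T$, it accepts when $\mathrm{opt}(\mathcal G)\le T$ and rejects when $\mathrm{opt}(\mathcal G)>bT$. An algorithm that constructs winning strategies of size at most $b\cdot\mathrm{opt}(\mathcal G)$ also solves this decision problem.

## 3 An overview of the result

**Theorem 1** ([8], Theorem 11). *For every constant $b\ge1$, it is NP-hard to approximate $\mathrm{opt}$ within $b$, both in safety games and in Muller games. This holds even if the bound $T$ is written in unary.*

Lemma 3 describes strategies as sets of nodes in an acyclic graph. Lemma 4 creates a gap of $3/2$ in the number of leaves of such a set, and Lemma 5 amplifies it.

## 4 Arena-based strategies in games

We describe our games by acyclic AND/OR graphs, in which player 0 picks an option of the current node and player 1 picks the next node from that option.

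**Definition 2** (Choice graph). *A choice graph $D$ is a finite set of nodes, one of which is the root, where each node has a list of options. An option is a non-empty set of nodes, and the relation "$y$ lies in an option of $x$" must be acyclic. Nodes without options are called leaves.*

*A set $S$ of nodes is closed if it contains the root and every non-leaf in $S$ has an option contained in $S$. By $\lambda(D)$ we denote the least number of leaves in a closed set.*

The set of all nodes is closed, so $\lambda(D)$ is well defined.

**Lemma 3.** *From a choice graph, one can construct in polynomial time a safety game and a Muller game in both of which $\mathrm{opt}$ is the least cardinality of a closed set.*

*Proof.* For the game only, give each leaf $\ell$ the option $\{\ell\}$. Let $V_0=A_1$ be the set of nodes, $V_1=A_0$ the set of options, and $v_0$ the root. Put $E_0(x,O)=O$ if $O$ is an option of $x$, and leave it undefined otherwise. Put $E_1(O,y)=y$ if $y\in O$, and let it be a fixed element of $O$ otherwise. For the Muller game, take $\mathcal F=\{\{\ell\}\mid \ell\text{ is a leaf}\}$. By acyclicity, every infinite play eventually loops at a leaf, so player 0 wins it in both games.

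If $S$ is closed, then choosing an option inside $S$ at every $x\in S$ is a winning positional strategy of size $|S|$.

Conversely, take a winning strategy, with or without memory, and let $S$ be the set of nodes visited by the plays that follow it. The strategy has size at least $|S|$. On a visit to $x\in S$ it chooses an option of $x$, and player 1 can move to every member of that option. Hence $S$ is closed. □

The next lemma is the core of the proof.

**Lemma 4.** *From a 3-CNF formula $\varphi$, one can construct in polynomial time a choice graph $D$ and a polynomially bounded integer $P\ge1$ such that*

- *$\lambda(D)\le P$ if $\varphi$ is satisfiable, and*
- *$\lambda(D)\ge\frac32P$ if $\varphi$ is unsatisfiable.*

*Proof.* We may assume that $\varphi$ has $n\ge5$ variables, at least one clause and no empty clause. Let $m$ be the least positive integer with $m^m\ge n$, and let $p$ be a prime with $4m^2\le p\le8m^2$, which exists by Bertrand's postulate. Put
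$$\mathbb F=\mathbb Z/p\mathbb Z,\qquad H=\{0,\dots,m-1\}\subseteq\mathbb F,\qquad P=p^m.$$
After adding unused variables, we can index the variables as $x_w$, where $w$ ranges over the words in $H^m$. We write $\varepsilon$ for the empty word and denote concatenation by juxtaposition.

**Construction.** The nodes of $D$ are a root, the clauses of $\varphi$, and the *claims* $(u,w,v)$ with $u\in\mathbb F^i$, $w\in H^{m-i}$ and $v\in\mathbb F$, for $0\le i\le m$. The options are as follows.

- The only option of the root is the set of all clauses.
- A clause has the option $\{(\varepsilon,w,1)\}$ for each of its literals $x_w$, and the option $\{(\varepsilon,w,0)\}$ for each of its literals $\neg x_w$.
- A claim $(u,hw,v)$, where $h\in H$ is a letter, has the option
$$\{(ut,\,w,\,g(t))\mid t\in\mathbb F\}$$
for each polynomial $g$ over $\mathbb F$ of degree less than $m$ with $g(h)=v$.

The last rule shortens the middle word, so $D$ is acyclic. Since $g$ may be constant, the leaves are exactly the claims $(u,\varepsilon,v)$.

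**Size.** There are at most $(m+1)pP$ claims, each with at most $P$ options of $p$ elements, so it suffices to bound $P$. As $m\ge3$, we have $m\le2(m-1)$ and $p\le32(m-1)^2\le(m-1)^7$. The minimality of $m$ now gives
$$P\le(m-1)^{14(m-1)}<n^{14}.$$

**The satisfiable case.** Let $f(\varepsilon,w)$ be the value of $x_w$ in a fixed satisfying assignment. We extend $f$ by induction on the length of its first argument. For $u\in\mathbb F^i$ and $w\in H^{m-i-1}$, let $g_{u,w}$ be the polynomial of degree less than $m$ with $g_{u,w}(h)=f(u,hw)$ for all $h\in H$, and put $f(ut,w)=g_{u,w}(t)$ for all $t\in\mathbb F$.

The root, the clauses and all claims $(u,w,f(u,w))$ form a closed set. Indeed, a clause uses a true literal, and the claim $(u,hw,f(u,hw))$ uses $g_{u,w}$. This set has one leaf for each $u\in\mathbb F^m$, so $\lambda(D)\le P$.

**The unsatisfiable case.** Let $S$ be closed. Call a pair $(u,w)$ *split* if $S$ contains $(u,w,v)$ for at least two values $v$. Every clause lies in $S$ and so has a literal whose claim lies in $S$. As $\varphi$ is unsatisfiable, two of these literals are complementary. Thus $(\varepsilon,w^*)$ is split for some $w^*\in H^m$.

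Suppose that $(u,hw)$ is split, with values $v\ne v'$. Both claims have an option inside $S$, given by polynomials $g$ and $g'$ with $g(h)=v\ne v'=g'(h)$. These polynomials are distinct, so they agree in fewer than $m$ points. Hence $(ut,w)$ is split for at least $p-m$ values of $t$.

Starting from $(\varepsilon,w^*)$ and applying this step for each of the $m$ letters of $w^*$, we obtain at least $(p-m)^m$ words $u\in\mathbb F^m$ for which $(u,\varepsilon)$ is split. By Bernoulli's inequality, the number of leaves in $S$ is at least
$$2(p-m)^m=2P\Bigl(1-\frac mp\Bigr)^m\ge2P\Bigl(1-\frac{m^2}{p}\Bigr)\ge\frac32P.\qquad\square$$

For choice graphs $D$ and $D'$, let $D\circ D'$ be obtained from $D$ by identifying each leaf with the root of its own fresh copy of $D'$.

**Lemma 5.** $\lambda(D\circ D')=\lambda(D)\,\lambda(D')$.

*Proof.* A closed set of $D\circ D'$ restricts to a closed set of $D$, so it contains the roots of at least $\lambda(D)$ copies of $D'$. In each of these disjoint copies it restricts to a closed set, which has at least $\lambda(D')$ leaves. Equality is attained by taking an optimal closed set of $D$ and attaching an optimal closed set of $D'$ to each of its leaves. □

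*Proof of Theorem 1.* Fix an integer $k$ with $(3/2)^k>2b$. Given a 3-CNF formula $\varphi$, take $D$ and $P$ from Lemma 4. Let $D^k=D\circ\dots\circ D$ with $k$ factors, and let $L$ be the number of nodes of $D^k$.

Let $B$ consist of a root whose only option is a set of $L$ leaves, so that $\lambda(B)=L$. The graph $D^k\circ B$ has exactly $L$ non-leaves, and $\lambda(D^k\circ B)=L\,\lambda(D)^k$ by Lemma 5. For either game $\mathcal G$ that Lemma 3 builds from $D^k\circ B$, it follows that
$$L\,\lambda(D)^k\le\mathrm{opt}(\mathcal G)\le L\,\lambda(D)^k+L.$$

Put $T=2LP^k$. If $\varphi$ is satisfiable, then $\mathrm{opt}(\mathcal G)\le LP^k+L\le T$. Otherwise, $\mathrm{opt}(\mathcal G)\ge(3/2)^kLP^k>bT$. Since $k$ is constant, both $\mathcal G$ and the unary encoding of $T$ are computable in polynomial time. An approximation within $b$ therefore decides 3-SAT. □

## 5 Conclusion

The constant-factor inapproximability of smallest arena-based strategies follows directly from the NP-hardness of 3-SAT. Since Büchi, co-Büchi, generalised Büchi, parity, Rabin and Streett conditions can all declare every infinite play winning, the proof covers these game types as well.

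PCPs can be avoided because a game may have many rounds. In the games of [8], each player makes only one real decision, so the gap has to be present in the input. Ours use $O(\log n/\log\log n)$ rounds for fixed $b$, and one inconsistent variable suffices to produce it. The price is a game size that is a polynomial of high degree. The argument also gives no hardness result for games with a bounded number of decisions, and in particular does not reprove [7].

## References

[1] M. Alekhnovich, S. Buss, S. Moran and T. Pitassi. Minimum propositional proof length is NP-hard to linearly approximate. *J. Symbolic Logic* 66(1):171–191, 2001. Extended abstract in MFCS 1998.

[2] P. Amireddy, A. R. Behera, S. Srinivasan, M. Sudan and S. V. Willumsgaard. A simple algebraic proof of the PCP theorem. arXiv:2608.17429, 2026.

[3] L. Babai, L. Fortnow, L. Levin and M. Szegedy. Checking computations in polylogarithmic time. STOC 1991.

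[4] L. Barto and M. Kozik. Combinatorial gap theorem and reductions between promise CSPs. SODA 2022. arXiv:2107.09423.

[5] V. Bhattiprolu, V. Guruswami and X. Ren. PCP-free APX-hardness of nearest codeword and minimum distance. arXiv:2503.11131, 2025.

[6] K. Chatterjee, L. de Alfaro and R. Majumdar. The complexity of coverage. APLAS 2008. arXiv:0804.4525.

[7] I. Dinur, V. Guruswami, S. Khot and O. Regev. A new multilayered PCP and the hardness of hypergraph vertex cover. *SIAM J. Comput.* 34(5):1129–1146, 2005.

[8] R. Ehlers. Small witnesses, accepting lassos and winning strategies in ω-automata and games. arXiv:1108.0315, 2011.

[9] C. Lund, L. Fortnow, H. Karloff and N. Nisan. Algebraic methods for interactive proof systems. *J. ACM* 39(4):859–868, 1992.

[10] D. Marx. Completely inapproximable monotone and antimonotone parameterized problems. *J. Comput. Syst. Sci.* 79(1):144–151, 2013.

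[11] O. Meir. IP = PSPACE using error-correcting codes. *SIAM J. Comput.* 42(1):380–403, 2013.

[12] C. Umans. Hardness of approximating $\Sigma_2^p$ minimization problems. FOCS 1999.
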